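\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.2cm]{geometry}

\numberwithin{equation}{section}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\bi}{\mathbf i}
\newcommand{\bj}{\mathbf j}
\newcommand{\eps}{\varepsilon}
\newcommand{\ens}[1]{\left\{#1\right\}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{An optimal tail inequality for degenerate $U$-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

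\begin{document}

\begin{abstract}
We consider degenerate $U$-statistics of order $r\geq2$ of i.i.d.\ data whose kernel is stochastically dominated by a given square integrable random variable $Y$. We bound the tail of $N^{-r/2}\max_{n\leq N}|U_n|$, uniformly in $N$, by an explicit functional of the law of $Y$. For every such $Y$ and every level, some admissible kernel attains the bound, up to factors in the level and in the probability which depend only on $r$. We also solve the same extremal problem for each fixed $N$, assuming only that $Y$ is integrable. The upper bounds hold in Banach spaces of type~2, and the uniform result extends to symmetric kernels of rank at least two. As an application, we find the optimal uniform decay for stretched exponential tails and for tails on the borderline of square integrability.
\end{abstract}
\maketitle

\section{Tail inequalities for $U$-statistics}

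\subsection{Goal of the paper}

Fix an integer $r\geq2$, an i.i.d.\ sequence $(X_j)_{j\geq1}$ in a measurable space $(S,\mathcal S)$ and a measurable kernel $h$ on $S^r$ such that $h(X_1,\dots,X_r)$ is integrable. Write $[n]=\{1,\dots,n\}$, $X_\bi=(X_{i_1},\dots,X_{i_r})$ and
\[
U_n=\sum_{\bi\in I_n^r}h(X_\bi),\qquad I_n^r=\ens{\bi\in[n]^r: i_1<\dots<i_r}.
\]
The kernel is \emph{degenerate} if $\E[h(X_1,\dots,X_r)\mid X_\ell,\ \ell\neq q]=0$ for each $q\in[r]$. Suppose that all we know about its size is that
\begin{equation}\label{eq:tail}
\PP\ens{\norm{h(X_1,\dots,X_r)}>t}\leq T(t):=\PP\ens{Y>t},\qquad t\geq0,
\end{equation}
for a given non-negative random variable $Y$. For real degenerate kernels, Giraudo \cite[Theorem~1.1]{G19} proved that if $x/y>3^r$, then
\begin{equation}\label{eq:giraudo}
\PP\ens{\max_{r\leq n\leq N}\abs{U_n}>N^{r/2}x}
\leq a_r e^{-\frac12(x/y)^{2/r}}+b_r\int_1^\infty T(c_ry\sqrt u)(1+\ln u)^{r(r-1)/2}\,du,
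\end{equation}
with explicit constants $a_r,b_r,c_r$. The right hand side is free of $N$ and involves the kernel only through $T$. The purpose of this paper is to find, up to constants, the smallest possible right hand side with these two features.

Exponential inequalities for bounded kernels can be found in \cite{H63,AG93,M07}, and kernels with stretched exponential moments are treated in \cite{W98}. Inequality \eqref{eq:giraudo} was extended to Hilbert spaces and varying kernels in \cite{G24H}, and bounds suited to polynomial tails in smooth Banach spaces were given in \cite{G24B}. The moment inequalities of Gin\'e, Lata{\l}a and Zinn \cite{GLZ} and of Adamczak \cite{A06} use more information than \eqref{eq:tail}, namely conditional moments and operator norms of $h$. For $r=1$, Hitczenko and Montgomery-Smith \cite{HM} determined the tail for every law, up to constant factors in the level and in the probability. We use the same notion of optimality.

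Throughout, kernels take values in a separable Banach space $\B$ of type~2 with constant $K\geq1$. This means that $\E\|\sum\eps_jb_j\|^2\leq K^2\sum\|b_j\|^2$ for all finite families in $\B$, where the $\eps_j$ are independent random signs. For $\R$ and for Hilbert spaces, $K=1$. The letters $C$ and $c$ denote positive constants which may change from line to line. The constant $C$ depends only on $r$ and $K$, and $c$ depends only on $r$.

\subsection{Statement for degenerate $U$-statistics}

Assume that $0<\sigma^2:=\E Y^2<\infty$. For $x>0$, define
\begin{align}
J_r(x)&=\sup_{1\leq k\leq m}e^{-m}\,T\Big(\frac{x}{k\,m^{r/2-1}}\Big)^k,\\
W_r(x)&=\sup_{n\geq1}\E\Big[\min\Big\{\frac{Y^2}{x^2},n^r\Big\}\ind{Y>x\sqrt n}\Big],
\end{align}
where $k,m,n$ run over the integers, and
\begin{equation}
\Phi_r(x)=\min\ens{1,\ \exp\big(-(x/\sigma)^{2/r}\big)+J_r(x)+W_r(x)}.
\end{equation}

\begin{Theorem}\label{thm:main}
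Let $r\geq2$ and $0<\E Y^2<\infty$.
\begin{enumerate}
\item[(i)] If $h$ is degenerate and satisfies \eqref{eq:tail}, then for all $N\geq r$ and $x>0$,
\[
\PP\ens{\max_{r\leq n\leq N}\norm{U_n}>CN^{r/2}x}\leq C\,\Phi_r(x).
\]
\item[(ii)] For each $x>0$, there exist $N\geq r$, i.i.d.\ data and a real symmetric degenerate kernel satisfying \eqref{eq:tail} such that
\[
\PP\ens{\abs{U_N}>cN^{r/2}x}\geq c\,\Phi_r(x).
\]
\end{enumerate}
\end{Theorem}

\begin{Remark}
Let $R(x)$ be any bound on the left hand side of \eqref{eq:giraudo} which is valid for all $N$ and all degenerate kernels satisfying \eqref{eq:tail}. By (ii), $R(cx)\geq c\,\Phi_r(x)$. Thus, up to constants, (i) implies \eqref{eq:giraudo} with the best choice of $y$, as well as every bound of this kind that can be drawn from \cite{A06,GLZ,G24B,G24H}. Corollary~\ref{cor:examples} shows that the gain over \eqref{eq:giraudo} is more than a constant. Moreover, \eqref{eq:giraudo} is informative only if $\E[Y^2\ln(1+Y)^{r(r-1)/2}]<\infty$, whereas $\Phi_r(x)\to0$ as $x\to\infty$ whenever $\E Y^2<\infty$.
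\end{Remark}

\begin{Remark}
Integration by parts gives
\begin{equation}\label{eq:W}
W_r(x)=\sup_{n\geq1}\Big(nT(x\sqrt n)+\frac2{x^2}\int_{xn^{1/2}}^{xn^{r/2}}tT(t)\,dt\Big).
\end{equation}
So the large values of $Y$ enter through their second moment over a single window $[xs,xs^r]$, and not over a half-line.
\end{Remark}

\begin{Remark}
The kernel in (ii) depends on $x$. For a particular kernel, the results of \cite{GLZ,A06} may give a smaller bound. Unlike those in \eqref{eq:giraudo}, our constants are not computed.
\end{Remark}

\subsection{Statement for a fixed sample size}

Theorem~\ref{thm:main} will follow from a result which is optimal for each $N$ separately. Its upper bound holds in a wider setting. Let $X_1,\dots,X_N$ be independent, not necessarily with the same law, and let $U_n=\sum_{\bi\in I_n^r}h_\bi(X_\bi)$. We assume that
\begin{gather}
\E[h_\bi(X_\bi)\mid X_{i_\ell},\ \ell\neq q]=0,\qquad \bi\in I_N^r,\ q\in[r],\label{eq:deg}\\
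\sum_{\bi\in I_N^r}\PP\ens{\norm{h_\bi(X_\bi)}>t}\leq N^rT(t),\qquad t\geq0.\label{eq:avtail}
\end{gather}
Let $S_N=\sum_{j=1}^N\eps_jY_j$, where the $Y_j$ are independent copies of $Y$, independent of the signs. Define
\begin{align}
A_{r,N}(x)&=\max_{m\in[N]}e^{-m}\,\PP\ens{\abs{S_N}>x(mN)^{-(r-1)/2}},\\
B_{r,N}(x)&=N^r\,\E\big[\min\{Y^2/x^2,1\}\ind{Y>xN^{-(r-1)/2}}\big],\\
D_{r,N}(x)&=\max_{k\in[N]}\big(\min\{1,\mu_{r,N}(x),\nu_{r,N,k}(x)\}\big)^k,
\end{align}
where
\[
\mu_{r,N}(x)=\frac{N^r}x\E[Y\ind{Y>x}],\qquad
\nu_{r,N,k}(x)=\frac{N^r}x\E\Big[\min\{Y,x\}\mathbf 1\Big\{Y>\frac x{kN^{r-1}}\Big\}\Big].
\]
Finally, let $\Theta_{r,N}=\min\{1,A_{r,N}+B_{r,N}+D_{r,N}\}$.

\begin{Theorem}\label{thm:fixed}
Let $N\geq r\geq2$, $\E Y<\infty$ and $x>0$.
\begin{enumerate}
\item[(i)] Under \eqref{eq:deg} and \eqref{eq:avtail},
\[
\PP\ens{\max_{r\leq n\leq N}\norm{U_n}>Cx}\leq C\,\Theta_{r,N}(x).
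\]
\item[(ii)] There exist i.i.d.\ data and a real symmetric degenerate kernel $h$, not depending on $\bi$ and satisfying \eqref{eq:tail}, such that $\PP\{|U_N|>cx\}\geq c\,\Theta_{r,N}(x)$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
The three terms come from three different kernels.
\begin{itemize}
\item The term $A$ comes from the product of $Y$ and $r$ signs. It involves only a sum of i.i.d.\ real variables, whose tail is described in \cite{HM}.
\item The term $B$ comes from a sparse kernel activated by one rare observation. It can be much larger than $A$: if $Y=2x$ with probability $u$ and $Y=0$ otherwise, then $A_{r,N}(x)\leq Nu$, while $B_{r,N}(x)=N^ru$.
\item The term $D$ comes from a kernel whose positive part is balanced by negative values too rare to appear in the sample. If $\E[Y\ind{Y>x}]\leq LxT(x)$, then $D_{r,N}(x)\leq\mu_{r,N}(x)\leq LB_{r,N}(x)$, so this term can be dropped for sufficiently regular tails.
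\end{itemize}
\end{Remark}

\subsection{Statement for symmetric kernels of lower rank}

We return to i.i.d.\ data. A symmetric kernel has \emph{rank at least $d$} if $\E[h(X_1,\dots,X_r)\mid X_1,\dots,X_{d-1}]=0$.

\begin{Corollary}\label{cor:rank}
Let $2\leq d\leq r$ and $0<\E Y^2<\infty$. If $h$ is symmetric, has rank at least $d$ and satisfies \eqref{eq:tail}, then for all $N\geq r$ and $x>0$,
\[
\PP\ens{\max_{r\leq n\leq N}\norm{U_n}>CN^{r-d/2}x}\leq C\,\Phi_d(x).
\]
Conversely, for each $x>0$ there exist $N\geq r$, i.i.d.\ data and a real kernel with these properties such that $\PP\{|U_N|>cN^{r-d/2}x\}\geq c\,\Phi_d(x)$.
\end{Corollary}

\subsection{Application to optimal rates of decay}

Let $\Psi_r(x)$ be the supremum of the left hand side of \eqref{eq:giraudo} over all $N\geq r$, all i.i.d.\ data and all real degenerate kernels satisfying \eqref{eq:tail}. We write $f\asymp g$ if $f/g$ stays between two positive constants, which may depend on $r$ and $T$, as $x\to\infty$.

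\begin{Corollary}\label{cor:examples}
Let $r\geq2$ and $0<\E Y^2<\infty$.
\begin{enumerate}
\item[(a)] There exist $M,b>0$ such that $\Psi_r(x)\leq M\exp(-bx^{2/r})$ for all $x$ if and only if $\E e^{aY}<\infty$ for some $a>0$.
\item[(b)] If $T(t)=\exp(-t^\gamma)$ with $\gamma>0$, then
\[
-\ln\Psi_r(x)\asymp x^\kappa,\qquad\kappa=\min\Big\{\frac2r,\frac{2\gamma}{2+(r-2)\gamma}\Big\}.
\]
\item[(c)] Let $a>1$. If $T(t)=t^{-2}(\ln t)^{-a}$ for large $t$, then $\Psi_r(x)\asymp x^{-2}(\ln x)^{1-a}$. If $T(t)=t^{-2}(\ln t)^{-1}(\ln\ln t)^{-a}$ for large $t$, then $\Psi_r(x)\asymp x^{-2}(\ln\ln x)^{-a}$.
\end{enumerate}
\end{Corollary}

\begin{Remark}
In case (b), inequality \eqref{eq:giraudo} gives the exponent $2\gamma/(2+r\gamma)$, which is smaller than $\kappa$ for every $\gamma$. In case (c), its right hand side is infinite in the first example when $a\leq1+r(r-1)/2$, and always in the second. In the second example, even $x^{-2}\E[Y^2\ind{Y>x}]$ overestimates $\Psi_r(x)$ by a factor of order $\ln\ln x$.
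\end{Remark}

\section{Proofs}

We write $\beta=(r-1)/2$ and $\|Z\|_p=(\E\|Z\|^p)^{1/p}$. Dividing the kernels and $Y$ by $x$ allows us to take $x=1$ when convenient.

\subsection{Proof of Theorem~\ref{thm:fixed}~(i)}

The argument has four steps.
\begin{enumerate}
\item We pass to a decoupled sum with random signs.
\item For the small values of the kernel, we compare the moments of this sum with those of a sum of i.i.d.\ real variables.
\item The intermediate values are rare. After deleting $r$ suitable observations, what remains of them is negligible. Each deleted observation contributes a chaos of order $r-1$ only.
\item We bound the drift created by truncating the largest values.
\end{enumerate}

\subsubsection{Known inequalities}

The Bonami--Borell inequality \cite[Section~3.2]{dlPG}, followed by $d$ applications of the type~2 inequality, gives for $q\geq2$ and $a_\bi\in\B$
\begin{equation}\label{eq:chaos}
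\Big\|\sum_{\bi\in[N]^d}\eps^1_{i_1}\cdots\eps^d_{i_d}a_\bi\Big\|_q\leq(K\sqrt q)^d\Big(\sum_\bi\norm{a_\bi}^2\Big)^{1/2},
\end{equation}
where the $\eps_j^\ell$ are independent signs.

\begin{Theorem}[Lata{\l}a \cite{L97}]\label{thm:latala}
Let $p\geq2$ and let $\zeta_1,\dots,\zeta_N$ be independent symmetric real variables. Up to universal factors, $\|\sum\zeta_j\|_p$ equals
\[
\inf\Big\{u>0:\sum_j\ln\E\abs{1+\zeta_j/u}^p\leq p\Big\}.
\]
If the $\zeta_j$ have the same law, it also equals, up to universal factors,
\[
\sup_{s_*\leq s\leq p}w(s)\norm{\zeta_1}_s,\qquad\text{where }w(s)=\frac ps\Big(\frac Np\Big)^{1/s},\quad s_*=\max\{2,p/N\}.
\]
\end{Theorem}

We also use L\'evy's inequalities and the contraction principle \cite[Proposition~2.3 and Theorem~4.4]{LT}. They state that the tails of $\max_j|\zeta_j|$, of $\max_n|\sum_{j\leq n}\zeta_j|$ and of $|\sum\alpha_j\zeta_j|$ with $|\alpha_j|\leq1$ are at most twice the tail of $|\sum\zeta_j|$.

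\subsubsection{Decoupling}

Let $f=(f_\bi)$ be kernels which satisfy \eqref{eq:avtail} but need not be degenerate. Put $\pi f_\bi=(\mathrm{Id}-E_1)\cdots(\mathrm{Id}-E_r)f_\bi$, where $E_\ell$ integrates the $\ell$-th argument with respect to the law of $X_{i_\ell}$. The associated $U$-statistics $U_n(\pi f)$ form a martingale. For any martingale $(M_n)$, Doob's inequality gives
\begin{equation}\label{eq:doob}
\PP\Big\{\max_{n\leq N}\norm{M_n}>a+1\Big\}\leq\E(\norm{M_N}-a)_+.
\end{equation}

Let $(X_j^\ell)_j$, $\ell\in[r]$, be independent copies of the sample, independent of the signs, and put $\xi_j^\ell=(j,X_j^\ell)\in E:=[N]\times S$. For $g\colon E^r\to\B$, define
\[
\Delta(g)=\sum_{\bi\in[N]^r}\eps^1_{i_1}\cdots\eps^r_{i_r}\,g(\xi^1_{i_1},\dots,\xi^r_{i_r}).
\]
Let $\bar P$ be the average of the laws of $\xi_1^1,\dots,\xi_N^1$, and let $G$ denote $\|g\|$, viewed as a random variable on $(E^r,\bar P^{\otimes r})$. To $f$ we associate
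\begin{equation}\label{eq:g}
g\big((i_1,s_1),\dots,(i_r,s_r)\big)=f_\bi(s_1,\dots,s_r)\ind{\bi\in I_N^r}.
\end{equation}
Then \eqref{eq:avtail} reads $\PP\{G>t\}\leq T(t)$. The next lemma is classical, see \cite[Chapter~3]{dlPG}.

\begin{Lemma}\label{lem:dec}
For $g$ as in \eqref{eq:g} and every convex non-decreasing $\psi\geq0$,
\[
\E\psi(\norm{U_N(\pi f)})\leq\E\psi\big((2r)^r\norm{\Delta(g)}\big).
\]
\end{Lemma}

\begin{proof}
Place each $j\in[N]$ independently and uniformly in one of $r$ classes $\Lambda_1,\dots,\Lambda_r$. A tuple of $I_N^r$ lies in $\Lambda=\Lambda_1\times\dots\times\Lambda_r$ with probability $r^{-r}$. By Jensen's inequality, we may replace $U_N(\pi f)$ by $r^r$ times the sum over $I_N^r\cap\Lambda$ and then fix the classes. Since they are disjoint, the $\ell$-th argument can be taken from the $\ell$-th copy of the sample.

For independent vectors $Z_j$, we have $\E\psi(\|\sum(Z_j-\E Z_j)\|)\leq\E\psi(2\|\sum\eps_jZ_j\|)$. Applied conditionally to each class in turn, this replaces $\mathrm{Id}-E_\ell$ by $2\eps^\ell_{i_\ell}$. Finally, the signed sum over $\Lambda$ is the conditional expectation of $\Delta(g)$ given the data and the signs $\eps_j^\ell$, $j\in\Lambda_\ell$, $\ell\in[r]$.
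\end{proof}

\subsubsection{Small values}

As in \cite{GLZ,A06}, we treat one coordinate at a time. The inequality that we iterate is Theorem~\ref{thm:latala}.

\begin{Lemma}\label{lem:moment}
Let $p\geq2$ and let $g$ be bounded. Suppose that $G$ is stochastically dominated by a bounded variable $Y'$, and let $Y'_j$ be independent copies of $Y'$. Then
\[
\norm{\Delta(g)}_p\leq C\,(N\min\{N,p\})^{\beta}\Big\|\sum_{j=1}^N\eps_jY_j'\Big\|_p.
\]
\end{Lemma}

\begin{proof}
Put $\rho=(N\min\{N,p\})^{1/2}$. Then
\begin{equation}\label{eq:w}
w(s)\leq\rho\quad\text{for }s\in[s_*,p],\qquad w(s_*)\geq\rho/2.
\end{equation}
Indeed, if $N\geq p$, then $w$ decreases and $w(2)=\rho/2$. If $N<p$, then $w(s)\leq p/s\leq N=\rho$, and $w(s_*)$ equals $\sqrt{Np}/2$ or $N(N/p)^{N/p}$, both of which are at least $N/2$.

Let $\Sigma$ consist of $p$ and of the numbers $s_*,s_*+1,\dots$ below $p$. It has at most $p$ elements. The map $1/s\mapsto(N/p)^{1/s}\|\zeta\|_s$ is log-convex, so restricting the supremum in Theorem~\ref{thm:latala} to $\Sigma$ changes it by a factor at most $3/2$. For $s_1,\dots,s_r\in\Sigma$, let $F_0=\B$ and $F_d=L^{s_d}(\bar P;F_{d-1})$. We may assume that $\mathcal S$ is countably generated, so that these spaces are separable.

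We claim that if $F$ is one of these spaces and $Z\colon E\to F$ is bounded and measurable, then $V=\sum_j\eps_jZ(\xi_j^1)$ satisfies
\begin{equation}\label{eq:onestep}
(\E\norm V_F^p)^{1/p}\leq C\max_{s\in\Sigma}w(s)\norm Z_{L^s(\bar P;F)}.
\end{equation}

We first bound the mean. For $z_j\in F$, Minkowski's inequality (all exponents are at most $p$) and \eqref{eq:chaos} with $d=1$ bound $\E\|\sum\eps_jz_j\|_F$ by $K\sqrt p$ times the mixed norm of the function $(\sum\|z_j(\cdot)\|^2)^{1/2}$. As all exponents are at least $2$, this mixed norm is at most $(\sum\|z_j\|_F^2)^{1/2}$. The triangle inequality gives the same estimate with $\sqrt N$ in place of $K\sqrt p$. Hence
\[
\E\norm V_F\leq K\rho\norm Z_{L^2(\bar P;F)}\leq2Kw(s_*)\norm Z_{L^{s_*}(\bar P;F)}.
\]

For the fluctuation we use Yurinskii's martingale decomposition $\|V\|_F-\E\|V\|_F=\sum_jd_j$, see \cite[Section~6.3]{LT}. Let $V_j$ be the $j$-th summand of $V$. Given $V_1,\dots,V_{j-1}$, we have $d_j=\gamma(V_j)-\E\gamma(V_j)$, where $\gamma(z)$ is the conditional expectation of $\|V-V_j+z\|_F-\|V-V_j\|_F$. In particular $|\gamma(z)|\leq\|z\|_F$. For a convex $\psi\colon\R\to\R$, $a\in\R$ and an independent sign $\eps'_j$, symmetrization gives, conditionally,
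\[
\E\psi(a+d_j)\leq\E\psi(a+2\eps_j'\gamma(V_j))\leq\E\psi(a+2\eps_j'\norm{V_j}_F).
\]
Using this for $j=N,\dots,1$, we get $\|\sum d_j\|_p\leq2\|\sum\zeta_j\|_p$ with $\zeta_j=\eps'_j\|Z(\xi_j^1)\|_F$. By concavity of the logarithm, the infimum in Theorem~\ref{thm:latala} does not decrease when the law of each $\zeta_j$ is replaced by the average of these laws. The second part of that theorem now gives \eqref{eq:onestep}.

For $0\leq d\leq r$, consider the random function
\[
\Delta_d(e_1,\dots,e_d)=\sum_{i_{d+1},\dots,i_r}\eps^{d+1}_{i_{d+1}}\cdots\eps^r_{i_r}\,g(e_1,\dots,e_d,\xi^{d+1}_{i_{d+1}},\dots,\xi^r_{i_r}).
\]
Then $\Delta_0=\Delta(g)$, $\Delta_r=g$ and $\Delta_d=\sum_j\eps_j^{d+1}\Delta_{d+1}(\cdot,\xi_j^{d+1})$. Apply \eqref{eq:onestep} conditionally on $\Delta_{d+1}$, raise to the power $p$, bound the maximum by a sum and integrate. Since $p^{1/p}\leq2$, we obtain
\[
(\E\norm{\Delta_d}_{F_d}^p)^{1/p}\leq C\max_{s_{d+1}\in\Sigma}w(s_{d+1})(\E\norm{\Delta_{d+1}}_{F_{d+1}}^p)^{1/p}.
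\]
Therefore $\|\Delta(g)\|_p\leq C\max_{s_1,\dots,s_r}w(s_1)\cdots w(s_r)\|g\|_{F_r}$. If $s$ is the largest of the $s_\ell$, then $\|g\|_{F_r}\leq\|G\|_s\leq\|Y'\|_s$. We keep the factor $w(s)$ and bound the other $r-1$ factors by \eqref{eq:w}. This gives $\|\Delta(g)\|_p\leq C\rho^{r-1}\max_{s\in\Sigma}w(s)\|Y'\|_s$, and the lower estimate in Theorem~\ref{thm:latala} completes the proof.
\end{proof}

\subsubsection{Intermediate values}

Define
\[
\varphi(v)=\sum_{m\geq1}e^{-2m}(v-m^{-2\beta})_+,\qquad v\geq0.
\]
This function is convex and non-decreasing. For integers $m\geq1$,
\begin{gather}
\varphi(v)\leq v,\qquad\varphi(m^{-2\beta})\leq e^{-2m},\label{eq:phiup}\\
\varphi(v)\geq cv\ \text{ if }v\geq1,\qquad\varphi((m+1)^{-2\beta})\geq ce^{-3m}.\label{eq:philow}
\end{gather}
For \eqref{eq:philow}, keep only the term of index $2$, respectively $m+2$. The idea behind the next lemma is borrowed from the deletion method for subgraph counts, see Janson and Ruci\'nski \cite{JR}.

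\begin{Lemma}\label{lem:deletion}
For bounded $g$ and $\lambda=N^r\E G^2$,
\[
\E(\norm{\Delta(g)}-C)_+\leq C\big(\lambda^2+N\,\E\varphi(N^{r-1}G^2)\big).
\]
\end{Lemma}

\begin{proof}
Let $v_\bi=\|g(\xi^1_{i_1},\dots,\xi^r_{i_r})\|^2$, so that $\sum_\bi\E v_\bi=\lambda$. For $\bj\in[N]^r$, let $\tau_\bj$ be the sum of $v_\bi$ over those $\bi$ with $i_\ell\neq j_\ell$ for all $\ell$. Let $\bj^*$ be the first minimizer of $\tau_\bj$ and put $\tau=\tau_{\bj^*}$. Then
\[
\tau^2\leq\tau\sum_\bj v_\bj\leq\sum_\bj v_\bj\tau_\bj.
\]
For fixed $\bj$, the variables $v_\bj$ and $\tau_\bj$ are independent. Hence $\E\tau^2\leq\lambda^2$.

Write $\Delta(g)=R_0+R_1+\dots+R_r$. Here $R_0$ collects the tuples which differ from $\bj^*$ in every coordinate, and $R_\ell$ collects those whose first coordinate of agreement with $\bj^*$ is $\ell$. This partition does not depend on the signs. Let $\E_\eps$ denote integration over the signs. By \eqref{eq:chaos}, $\E_\eps\|R_0\|^4\leq C\tau^2$, so $\E(\|R_0\|-1)_+\leq C\lambda^2$.

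Fix $\ell\geq1$, and put $V_j=\sum_{\bi:i_\ell=j}v_\bi$ and $V=V_{j^*_\ell}$. The sign $\eps^\ell_{j_\ell^*}$ factors out of $R_\ell$, so \eqref{eq:chaos} with $d=r-1$ gives
\[
(\E_\eps\norm{R_\ell}^q)^{1/q}\leq K^{r-1}q^\beta V^{1/2},\qquad q\geq2.
\]
Let $a=eK^{r-1}3^\beta$. If $(m+1)^{-2\beta}<V\leq m^{-2\beta}$, take $q=3m$ to get
\[
\E_\eps(\norm{R_\ell}-a)_+\leq a^{1-q}\E_\eps\norm{R_\ell}^q\leq ae^{-3m}.
\]
If $V>1$, then $\E_\eps\|R_\ell\|\leq CV$, and if $V=0$, then $R_\ell=0$. In all cases, \eqref{eq:philow} yields
\[
\E_\eps(\norm{R_\ell}-a)_+\leq C\varphi(V)\leq C\sum_{j=1}^N\varphi(V_j).
\]
Each $V_j$ is the average of the $N^{r-1}$ numbers $N^{r-1}v_\bi$ with $i_\ell=j$. By convexity, $\sum_j\E\varphi(V_j)\leq N\E\varphi(N^{r-1}G^2)$. Adding the bounds for $R_0,\dots,R_r$ proves the lemma.
\end{proof}

We now combine the last two lemmas. The passage from tails to truncated moments in the proof is the Hoffmann-J{\o}rgensen argument, used in this way in \cite{HM}.

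\begin{Proposition}\label{prop:core}
Let $f=(f_\bi)$ satisfy \eqref{eq:avtail}. If $p\geq8$ and $A_{r,N}(1)+B_{r,N}(1)\leq e^{-p}$, then
\[
\E(\norm{U_N(\pi f)}-C)_+\leq Ce^{-p}+C\sum_{\bi\in I_N^r}\E\big[\norm{f_\bi(X_\bi)}\ind{\norm{f_\bi(X_\bi)}>1}\big].
\]
The last sum is at most $\mu_{r,N}(1)$.
\end{Proposition}

\begin{proof}
The last assertion follows from \eqref{eq:avtail}. By Lemma~\ref{lem:dec}, it suffices to prove the inequality for $\Delta(g)$, with $g$ given by \eqref{eq:g}. Put $t_m=(mN)^{-\beta}$, $m_0=\min\{N,\lfloor p/4\rfloor\}$ and $b=t_{m_0}$. For $m\leq m_0$ we have $\PP\{|S_N|>t_m\}\leq e^{m-p}$. By L\'evy's inequality,
\[
\frac{NT(t_m)}{1+NT(t_m)}\leq\PP\Big\{\max_{j\leq N}Y_j>t_m\Big\}\leq2e^{m-p}\leq\frac12,
\]
and therefore
\begin{equation}\label{eq:Ttm}
NT(t_m)\leq4e^{m-p},\qquad1\leq m\leq m_0.
\end{equation}
Split $g=g_1+g_2+g_3$ according to whether $\|g\|$ lies in $[0,b]$, $(b,1]$ or $(1,\infty)$. By the triangle inequality, $\E\|\Delta(g_3)\|$ is at most the sum in the statement.

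\emph{The part $g_1$.} Let $Y_j'=\min\{Y_j,b\}$ and $M=\max_{n\leq N}|\sum_{j\leq n}\eps_jY'_j|$. L\'evy's inequality and the contraction principle, applied given the $Y_j$, show that
\[
\PP\{M>b\}\leq4\PP\{|S_N|>b\}\leq4e^{-3p/4}\leq e^{-p/2}.
\]
The steps of the walk are at most $b$ in absolute value. Stopping it when it first leaves $[-2kb,2kb]$ gives $\PP\{M>2(k+1)b\}\leq\PP\{M>2kb\}\PP\{M>b\}$. Hence $\PP\{M>2kb\}\leq e^{-kp/2}$ and
\[
\norm M_p\leq2b\sum_{k\geq0}(k+1)e^{-k/2}\leq Cb.
\]
Since $\min\{N,p\}\leq8m_0$, Lemma~\ref{lem:moment} gives $\|\Delta(g_1)\|_p\leq C_1$, with $C_1$ depending only on $r$ and $K$. From $(u-a)_+\leq a^{1-p}u^p$ we deduce that $\E(\|\Delta(g_1)\|-eC_1)_+\leq eC_1e^{-p}$.

\emph{The part $g_2$.} Let $G_2=G\ind{b<G\leq1}$. The function $u\mapsto\min\{u^2,1\}\ind{u>t_1}$ is non-decreasing, so
\[
N^r\E[G_2^2\ind{G_2>t_1}]\leq B_{r,N}(1)\leq e^{-p}.
\]
As $N^rt_1^2=N$, \eqref{eq:Ttm} gives $N^r\E G_2^2\leq NT(b)+e^{-p}\leq5e^{-3p/4}$. Cutting $(b,t_1]$ into the intervals $(t_{m+1},t_m]$ and using \eqref{eq:phiup} and \eqref{eq:Ttm}, we also get
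\[
N\E\varphi(N^{r-1}G_2^2)\leq e^{-p}+\sum_{m=1}^{m_0-1}e^{-2m}NT(t_{m+1})\leq Ce^{-p}.
\]
By Lemma~\ref{lem:deletion}, $\E(\|\Delta(g_2)\|-C)_+\leq Ce^{-p}$. Adding the three bounds finishes the proof.
\end{proof}

\subsubsection{Large values and conclusion}

The following lemma is Hoeffding's decomposition into independent blocks \cite{H63}, in the form used by Janson \cite{J04}.

\begin{Lemma}\label{lem:positive}
For $\bi\in I_N^r$, let $V_\bi\geq0$ be a function of $X_\bi$. If $p>0$ and $\sum_\bi\E[V_\bi\exp(pN^{r-1}V_\bi/4)]\leq2$, then $\PP\{\sum_\bi V_\bi>4r+2\}\leq e^{-p}$.
\end{Lemma}

\begin{proof}
Each tuple shares an entry with fewer than $\chi=rN^{r-1}$ other tuples. Hence $I_N^r$ splits into $\chi$ possibly empty classes of pairwise disjoint tuples. Let $\theta=p/(4r)$. By H\"older's inequality and independence within each class,
\[
\ln\E e^{\theta\sum V_\bi}\leq\frac1\chi\sum_\bi\E\big[e^{\theta\chi V_\bi}-1\big]\leq\theta\sum_\bi\E\big[V_\bi e^{\theta\chi V_\bi}\big]\leq2\theta.
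\]
The result follows from Markov's inequality.
\end{proof}

We can now prove Theorem~\ref{thm:fixed}~(i). Take $x=1$, and write $\mu=\mu_{r,N}(1)$, $\nu_k=\nu_{r,N,k}(1)$ and $H_\bi=\|h_\bi(X_\bi)\|$. It suffices to show that $\PP\{\max_n\|U_n\|>C\}\leq Ce^{-p}$ whenever $p\geq8$ and $\Theta_{r,N}(1)\leq e^{-p}$. If $\mu\leq e^{-p}$, this follows from Proposition~\ref{prop:core} and \eqref{eq:doob}, because $\pi h=h$.

Otherwise, let $k$ be the largest element of $[N]$ with $\mu^k>e^{-p}$. Since $D_{r,N}(1)\leq e^{-p}$,
\begin{equation}\label{eq:nu}
\nu_j\leq e^{-p/j}\quad\text{for }j\leq k,\qquad\text{and}\qquad\mu\leq e^{-p/(2k)}\quad\text{if }k<N.
\end{equation}
Let $t=1/(kN^{r-1})$, $h'_\bi=h_\bi\ind{\|h_\bi\|\leq t}$ and $h''_\bi=h_\bi-h'_\bi$.

We bound $\max_n\|U_n(h'')\|$ by $\sum_\bi H_\bi\ind{H_\bi>t}$. First,
\[
\PP\Big\{\sum_\bi H_\bi\ind{H_\bi>N^{1-r}}>1\Big\}\leq\sum_\bi\E\big[\min\{H_\bi,1\}\ind{H_\bi>N^{1-r}}\big]\leq\nu_1\leq e^{-p}.
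\]
Next, let $V_\bi=H_\bi\ind{t<H_\bi\leq N^{1-r}}$ and $Q(z)=\sum_\bi\E[V_\bi\ind{N^{r-1}V_\bi>z}]$. We have $Q(0)\leq\nu_k\leq1$, and $Q(z)=0$ for $z\geq1$. For $0<z<1$, \eqref{eq:nu} with $j=\min\{k,\lceil1/z\rceil\}$ gives $Q(z)\leq\nu_j\leq e^{-pz/2}$. Thus
\[
\sum_\bi\E\big[V_\bi e^{pN^{r-1}V_\bi/4}\big]=Q(0)+\int_0^1\frac p4e^{pz/4}Q(z)\,dz\leq2.
\]
By Lemma~\ref{lem:positive}, $\PP\{\max_n\|U_n(h'')\|>4r+3\}\leq2e^{-p}$.

It remains to treat $h'$. If $k=N$, then $\|U_n(h')\|\leq N^rt=1$. Assume that $k<N$. Since $t\leq1$, Proposition~\ref{prop:core} and \eqref{eq:doob} give $\PP\{\max_n\|U_n(\pi h')\|>C\}\leq Ce^{-p}$. Furthermore,
\[
\norm{(h'_\bi-\pi h'_\bi)(X_\bi)}\leq\sum_{L\subsetneq[r]}V_\bi^L,\qquad V_\bi^L=\norm{\E[h'_\bi(X_\bi)\mid X_{i_\ell},\ \ell\in L]}\leq t.
\]
By \eqref{eq:deg}, $V_\bi^L$ is unchanged when $h'$ is replaced by $h''$. Together with \eqref{eq:nu}, this gives
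\[
\sum_\bi\E V_\bi^L\leq N^r\E[Y\ind{Y>t}]\leq\nu_k+\mu\leq2e^{-p/(2k)}.
\]
As $N^{r-1}V_\bi^L\leq1/k$, Lemma~\ref{lem:positive} applies to $(V_\bi^L)_\bi$ for each of the $2^r-1$ sets $L$. This proves Theorem~\ref{thm:fixed}~(i).

\subsection{Proof of Theorem~\ref{thm:fixed}~(ii)}

The statement is the case $d=r\leq N$ of the following lemma, applied to the largest of the three terms.

\begin{Lemma}\label{lem:lower}
Let $2\leq d\leq r$, $N\geq1$, $n=\max\{N,r\}$, $\E Y<\infty$ and $x>0$. Let $\delta$ be $A_{d,N}(x)$ or $\min\{1,B_{d,N}(x)\}$. If $d=r\leq N$, we also allow $\delta=D_{r,N}(x)$. Then there exist i.i.d.\ data and a real symmetric kernel of order $r$ and rank at least $d$, satisfying \eqref{eq:tail}, such that
\[
\PP\{\abs{U_n}>cN^{r-d}x\}\geq c\,\delta.
\]
\end{Lemma}

\begin{proof}
We may take $x=1$ and $\delta>0$. We shall use the Paley--Zygmund inequality $\PP\{Z>\E Z/2\}\geq(\E Z)^2/(4\E Z^2)$, valid for $Z\geq0$.

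Each observation will consist of a uniform colour in $[r]$ and an independent mark. Let $f$ be an integrable function of $r$ marks which is centered in each of its first $d$ arguments and satisfies $\PP\{|f|>t\}\leq T(t)$. If the $r$ arguments of $h$ have different colours, let $h$ be $f$ evaluated at their marks, listed by colour. Otherwise let $h=0$. This kernel is symmetric and satisfies \eqref{eq:tail}. It has rank at least $d$, because $d-1$ observations cannot carry all the colours $1,\dots,d$.

The statistic $U_n$ is the sum of $f$ over all choices of one observation of each colour. Let $N_\ell$ be the number of observations of colour $\ell$. The probability that all $N_\ell$ are at least $N/(2r)$ is positive for each $N$ and tends to $1$ as $N\to\infty$, so it is at least $c$. We condition on colours with this property. In each construction below, the components of a mark are independent.

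\emph{The term $A$.} A mark is $(\eps,y)$, where $\eps$ is a sign and $y$ is distributed as $Y$. Let $f=y_1\eps_1\cdots\eps_d$. Then $U_n$ is distributed as $S_{N_1}R_2\cdots R_d\,N_{d+1}\cdots N_r$, where the factors are independent and $R_\ell$ is a sum of $N_\ell$ signs. Cutting $S_N$ into at most $2r$ blocks of length at most $N_1$ and using L\'evy's inequality, we get
\[
\PP\{\abs{S_{N_1}}>u/(2r)\}\geq\PP\{\abs{S_N}>u\}/(4r).
\]
Let $m$ attain the maximum in $A_{d,N}(1)$, and let $k=\lceil m/(4r)\rceil\leq N_\ell$. Cut $R_\ell$ into $k$ blocks of length $\lfloor N_\ell/k\rfloor$ and a remainder. By Paley--Zygmund, each block exceeds $\frac12\sqrt{N_\ell/k}$ with probability at least $1/24$. Hence $R_\ell\geq\frac12\sqrt{kN_\ell}\geq c\sqrt{mN}$ with probability at least $24^{-k}/2$. Since $(24^{-k}/2)^{d-1}\geq ce^{-m}$, the choice $u=(mN)^{-(d-1)/2}$ gives the result.

\emph{The term $B$.} For $y>N^{-(d-1)/2}$, put
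\[
\theta(y)=N^{-1}\min\{y,1\}^{-2/(d-1)}\in[1/N,1].
\]
A mark is $(\eps,y,u)$, with $u$ uniform on $[0,1]$. On $(N^{-(d-1)/2},\infty)$, the law of $y$ has density $\theta(y)^{1-d}/(2\max\{1,B_{d,N}(1)\})$ with respect to the law of $Y$. This part has mass $a=\delta/(2N)$, and the remaining mass is placed at $0$. Let
\[
f=y_1\eps_1\prod_{\ell=2}^d\eps_\ell\ind{u_\ell\leq\theta(y_1)},
\]
with $f=0$ if $y_1=0$. Given $y_1>0$, all the indicators equal one with probability $\theta(y_1)^{d-1}$. Hence $\PP\{|f|>t\}\leq T(t)$.

Exactly one observation of colour $1$ has $y\neq0$ with probability $N_1a(1-a)^{N_1-1}\geq c\delta$. Given this event and the value $y$,
\[
\abs{U_n}=y\abs{Z_2\cdots Z_d}N_{d+1}\cdots N_r,
\]
where the $Z_\ell$ are independent sums of $N_\ell$ copies of $\eps\ind{u\leq\theta(y)}$. With $v=N_\ell\theta(y)\geq1/(2r)$, we have $\E Z_\ell^2=v$ and $\E Z_\ell^4\leq3v^2+v$. By Paley--Zygmund, $|Z_\ell|\geq c\sqrt{N\theta(y)}$ with probability at least $c$. We conclude because $y(N\theta(y))^{(d-1)/2}=\max\{y,1\}\geq1$.

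\emph{The term $D$.} Here $n=N$. Write $\delta=\alpha^k$ with $\alpha=\min\{1,\mu,\nu_k\}$, where $\mu=\mu_{r,N}(1)$ and $\nu_k=\nu_{r,N,k}(1)$. Put $t=1/(kN^{r-1})$ and $a=\alpha k/(2N)$. Choose a random variable $F$ on $\R/\mathbb Z$, equipped with the uniform measure, such that for Borel sets $\Gamma\not\ni0$,
\[
\PP\{F\in\Gamma\}=\frac\alpha{4a\nu_k}\PP\{\min\{Y,1\}\in\Gamma,\ Y>t\}+\frac\alpha{4a\mu}\PP\{-Y\in\Gamma,\ Y>1\}.
\]
Each of the two measures on the right has first absolute moment $t/2$, so their masses are at most $1/2$ and $t/2$ respectively. Thus $F$ exists and is centered. A mark is $(b,u)$, where $b$ is Bernoulli with parameter $a$ and $u$ is uniform on $\R/\mathbb Z$. Let
\[
f=b_1F(u_1+\dots+u_r).
\]
It is centered in each argument, and $\PP\{|f|>s\}=a\PP\{|F|>s\}\leq T(s)$.

Let $L$ be the number of observations of colour $1$ with $b=1$. Let $L'$ be binomial with parameters $N_1$ and $k/(2N)$. Its mean $\lambda$ lies in $[k/(4r),k/2]$, and
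\[
\E[L'\ind{L'\leq k}]\geq\lambda-\E[L'(L'-1)]/k\geq\lambda/2,\qquad\E L'^2\leq\lambda^2+\lambda.
\]
By Paley--Zygmund, $\PP\{\lambda/4<L'\leq k\}\geq c$. Since $\PP\{L=j\}\geq\alpha^j\PP\{L'=j\}$ for each $j$, it follows that $\PP\{k/(16r)<L\leq k\}\geq c\delta$.

Condition on the Bernoulli marks and assume that this event occurs. Then $U_N$ is a sum of $LN_2\cdots N_r\in[c/t,1/t]$ copies of $F$. These copies are pairwise independent, because of two distinct tuples, one contains a uniform variable which the other does not. Let $V$ be the sum of their positive parts, and let $I$ be the number of negative ones. Then $\E V\geq c$ and $\E I\leq1/2$. Pairwise independence and $F\leq1$ give $\E V^2\leq(\E V)^2+\E V$ and $\E[VI]\leq\E V\,\E I$. Hence $\E[V\ind{I=0}]\geq\E V/2$, and Paley--Zygmund yields $\PP\{V>c,\ I=0\}\geq c$. On this event, $U_N=V$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

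We evaluate the supremum over $N$ of the terms in Theorem~\ref{thm:fixed}. Note that $A_{r,N}$, $B_{r,N}$ and $\mu_{r,N}$ are non-increasing, and that
\begin{equation}\label{eq:scaled}
A_{r,N}(N^{r/2}x)=\max_{m\in[N]}e^{-m}\PP\{\abs{S_N}>x\sqrt Nm^{-\beta}\},\qquad\sup_{N\geq1}B_{r,N}(N^{r/2}x)=W_r(x).
\end{equation}

\begin{Lemma}\label{lem:sup}
Let $r\geq2$, $0<\sigma<\infty$ and $x>0$. Then
\begin{equation}\label{eq:suplow}
\sup_{N\geq1}(A_{r,N}+B_{r,N})(cN^{r/2}x)\geq c\,\Phi_r(x).
\end{equation}
If $\Phi_r(x)\leq e^{-2}$, then also
\begin{equation}\label{eq:supup}
\sup_{N\geq1}(A_{r,N}+B_{r,N}+\mu_{r,N})(CN^{r/2}x)\leq C\,\Phi_r(x).
\end{equation}
\end{Lemma}

\begin{proof}[Proof of \eqref{eq:suplow}]
The term $W_r$ is covered by \eqref{eq:scaled}. For $k\leq m$, symmetry gives $\PP\{|S_m|>ku\}\geq2^{-k}T(u)^k$. Use \eqref{eq:scaled} with sample size $m$ and index $\lceil m/4\rceil$. Since $1/4+\ln2<1$,
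\[
A_{r,m}(4^{-\beta}m^{r/2}x)\geq e^{-\lceil m/4\rceil}\PP\{\abs{S_m}>xm^{1-r/2}\}\geq e^{-1-m}\,T\Big(\frac x{km^{r/2-1}}\Big)^k.
\]
This covers $J_r$. Finally, let $a=(x/\sigma)^{2/r}$ and use the index $m=\lceil a/2\rceil$. By the central limit theorem, with $Z$ standard normal,
\[
\liminf_{N\to\infty}A_{r,N}(2^{-\beta-1}N^{r/2}x)\geq e^{-m}\PP\{\abs Z>\sqrt a/2\}\geq ce^{-a}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:supup}]
Take $x=1$ and write $\Phi_r(1)=e^{-p}$, with $p\geq2$. The three terms of $\Phi_r$ give
\begin{equation}\label{eq:three}
\sigma^2\leq p^{-r},\qquad T(m^{1-r/2}/k)^k\leq e^{m-p}\ \ (k\leq m),\qquad T(u)\leq2e^{-p}u^{-2}\ \ (u\geq1).
\end{equation}
For the last bound, take $n=\lfloor u^2\rfloor$ in \eqref{eq:W}. Integrating it gives $\mu_{r,N}(N^{r/2})\leq4e^{-p}$, and $B_{r,N}(N^{r/2})\leq e^{-p}$ by \eqref{eq:scaled}. In $A_{r,N}$, the indices $m>p$ contribute at most $e^{-p}$. So fix $m\leq\min\{N,p\}$ and put $t=2^\beta\sqrt Nm^{-\beta}$. We have to show that $\PP\{|S_N|>Ct\}\leq Ce^{m-p}$. With $Y'=\min\{Y,t\}$ and $Y'_j=\min\{Y_j,t\}$,
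\begin{equation}\label{eq:trunc}
\PP\{\abs{S_N}>Ct\}\leq NT(t)+\PP\Big\{\Big|\sum_{j=1}^N\eps_jY_j'\Big|>Ct\Big\}.
\end{equation}

If $t\geq1$, then $NT(t)\leq2m^{r-1}e^{-p}$ by \eqref{eq:three}. If $t<1$, then $N\leq m^{r-1}$ and $t\geq2^\beta m^{1-r/2}\geq\lceil m/2\rceil^{1-r/2}$, so $NT(t)\leq m^{r-1}e^{\lceil m/2\rceil-p}$. In both cases $NT(t)\leq Ce^{m-p}$.

For the second term of \eqref{eq:trunc}, let $n=\lfloor p/2\rfloor\geq p/4$, $y_0=n^{-r/2}$ and $y_1=ny_0$. For $y_0\leq y\leq y_1$, apply the middle bound of \eqref{eq:three} with $n$ in place of $m$ and $k=\lceil y_1/y\rceil\leq n$. This gives
\begin{equation}\label{eq:subexp}
T(y)\leq e^{-n/k}\leq e^{-y/(2y_0)},\qquad\text{and also}\qquad T(y_1)\leq e^{-p/2}.
\end{equation}
Let $\theta=2^{-r-2}p/t$. Since $t\geq p^{1-r/2}$, we have $\theta\leq1/(4y_0)$. Moreover $\theta Y'\leq p/16$. We bound $\E[Y'^2e^{\theta Y'}]$ on three sets which cover all values of $Y$.
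\begin{itemize}
\item The set $\{Y\leq1/\theta\}$ contributes at most $e\sigma^2\leq ep^{-r}$.
\item The set $\{Y\leq y_1\}$ contributes at most $Cy_0^2\leq Cp^{-r}$, by \eqref{eq:subexp}.
\item The set $\{Y>\max\{1/\theta,y_1\}\}$ contributes at most $t^2e^{p/16}T(\max\{1/\theta,y_1\})$. If $\theta\leq1$, this is at most $2p^2e^{-15p/16}$ by \eqref{eq:three}. If $\theta>1$, then $t\leq p$ and it is at most $p^2e^{-7p/16}$ by \eqref{eq:subexp}.
\end{itemize}
Thus $\E[Y'^2e^{\theta Y'}]\leq Cp^{-r}$. Now $\cosh z-1\leq z^2e^z$ for $z\geq0$, and $N\theta^2\leq p^2m^{r-1}\leq p^{r+1}$. Hence $\E\exp(\theta\sum\eps_jY'_j)\leq e^{Cp}$. Since $\theta t=2^{-r-2}p$, Markov's inequality shows that the last term of \eqref{eq:trunc} is at most $2e^{-p}$ when its constant $C$ is large enough.
\end{proof}

Part (i) of Theorem~\ref{thm:main} is trivial if $\Phi_r(x)>e^{-2}$. Otherwise it follows from Theorem~\ref{thm:fixed}~(i), the inequality $D_{r,N}\leq\mu_{r,N}$ and \eqref{eq:supup}. Part (ii) follows from \eqref{eq:suplow} and Lemma~\ref{lem:lower} with $d=r$, because the sample size in that lemma is at most $rN$.

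\subsection{Proof of Corollary~\ref{cor:rank}}

The lower bound follows from Lemma~\ref{lem:lower} and from \eqref{eq:suplow} at order $d$. For the upper bound we use the Hoeffding decomposition
\[
U_n=\sum_{k=d}^r\binom{n-k}{r-k}U_{k,n},
\]
where $U_{k,n}$ is the $U$-statistic of order $k$ whose kernel is obtained by applying $\pi$ to $\E h(s_1,\dots,s_k,X_{k+1},\dots,X_r)$.

Fix $k$ and attach to each $X_j$ an independent copy $\eta_j$ of $(X_{k+1},\dots,X_r)$. On the enlarged data, consider the kernel $f((s_1,e_1),\dots,(s_k,e_k))=h(s_1,\dots,s_k,e_1)$. It satisfies \eqref{eq:tail}, and $U_{k,N}=\E[U_N(\pi f)\mid X_1,\dots,X_N]$. By Jensen's inequality, Proposition~\ref{prop:core} at order $k$ and \eqref{eq:doob}, for every $u>0$,
\[
\PP\Big\{\max_{n\leq N}\norm{U_{k,n}}>Cu\Big\}\leq C(A_{k,N}+B_{k,N}+\mu_{k,N})(u).
\]
Take $u=N^{k-d}z$ with $z>0$. For $m\leq N$ we have $u(mN)^{-(k-1)/2}\geq z(mN)^{-(d-1)/2}$. Also $N^k\min\{Y^2/u^2,1\}\leq N^d\min\{Y^2/z^2,Y/z\}$. Consequently,
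\[
A_{k,N}(u)\leq A_{d,N}(z),\qquad B_{k,N}(u)\leq(B_{d,N}+\mu_{d,N})(z),\qquad\mu_{k,N}(u)\leq\mu_{d,N}(z).
\]
Since $\binom{n-k}{r-k}\leq N^{r-k}$, we obtain
\[
\PP\Big\{\max_{r\leq n\leq N}\norm{U_n}>CN^{r-d}z\Big\}\leq C(A_{d,N}+B_{d,N}+\mu_{d,N})(z).
\]
We may assume that $\Phi_d(x)\leq e^{-2}$. It remains to take $z=CN^{d/2}x$ and to use \eqref{eq:supup} at order $d$.

\subsection{Proof of Corollary~\ref{cor:examples}}

By Theorem~\ref{thm:main}, $c\,\Phi_r(x/c)\leq\Psi_r(x)\leq C\Phi_r(x/C)$. It is therefore enough to prove the statements for $\Phi_r$. We shall use that $W_r(x)\leq x^{-2}\E[Y^2\ind{Y>x}]$.

(a) If $\E e^{aY}<\infty$, then $T(t)\leq e^{-at/2}$ for $t$ at least some $t_0>0$, and $W_r$ decays exponentially. Consider a term of $J_r(x)$. If the argument of $T$ is below $t_0$, then $m\geq(x/t_0)^{2/r}$. Otherwise the term is at most $\exp(-m-axm^{1-r/2}/2)$, and $\max\{m,xm^{1-r/2}\}\geq x^{2/r}$. This gives the required decay. Conversely, suppose that $\Phi_r(x)\leq M\exp(-bx^{2/r})$. Taking $k=1$ and $x=(2m/b)^{r/2}$ gives $T((2/b)^{r/2}m)\leq Me^{-m}$ for large $m$. Hence $Y$ has an exponential moment.

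(b) For $\gamma\geq1$ we have $\kappa=2/r$, and the claim follows from (a) and the first term of $\Phi_r$. For $\gamma<1$, the best choice in $J_r$ is $k=1$, so
\[
-\ln J_r(x)=\inf_{m\geq1}\big(m+x^\gamma m^{-\gamma(r/2-1)}\big)\asymp x^{2\gamma/(2+(r-2)\gamma)}.
\]
This exponent is at most $\min\{2/r,\gamma\}$, so the other two terms do not change the order of $-\ln\Phi_r$.

(c) In both examples there is an $M$ such that $T(x/u)\leq Mu^3T(x)$ for $x,u\geq1$. Hence
\[
J_r(x)\leq\sup_me^{-m}T(xm^{-r/2})=O(T(x)).
\]
The exponential term is also $O(T(x))$, and $T\leq W_r$, so $\Phi_r\asymp W_r$. For large $x$, the term $nT(x\sqrt n)$ in \eqref{eq:W} is at most $T(x)$. In the first example, the integral in \eqref{eq:W} is at most $(\ln x)^{1-a}/(a-1)$. In the second, it is at most $(\ln r)(\ln\ln x)^{-a}$, because $\ln(xn^{r/2})\leq r\ln(xn^{1/2})$. In both examples, the choice $n=\lceil x^2\rceil$ gives a lower bound of the same order.

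\end{document}
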